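# A SHORT ANALYSIS OF A CORRECTOR-PREDICTOR ALGORITHM FOR CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity theorem for the corrector-predictor algorithm of Li, Cao and Chen, with their directions and parameters. Suppose that the constraint matrices are linearly independent and that the starting point is strictly feasible and lies in the prescribed neighborhood of the central path. Then the algorithm is well defined and reduces the duality gap to $\varepsilon$ in $O(\sqrt n\log(X^0\bullet S^0/\varepsilon))$ iterations. The proof applies one elementary lemma twice. Once the sum of the scaled primal and dual matrices is controlled, a lower bound on the duality gap yields both strict feasibility and proximity to the central path.

**Keywords:** convex quadratic semidefinite optimization; corrector-predictor algorithm; duality gap; iteration complexity.

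## 1. Introduction

The subject of this paper is the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\Big\},
$$

together with its dual

$$
(D)\qquad \max\Big\{b^Ty-\tfrac12X\bullet\Omega(X):\ \sum_{i=1}^m y_iA_i-\Omega(X)+S=C,\ X\succeq0,\ S\succeq0\Big\}.
$$

Here $b\in\mathbb R^m$, and $C,A_1,\dots,A_m$ belong to the space $\mathbf S^n$ of real symmetric $n\times n$ matrices. We write $A\bullet B=\mathrm{Tr}(AB)$, $\|\cdot\|$ for the Frobenius norm, and $E$ for the identity matrix. Throughout, the $A_i$ are linearly independent, and $\Omega:\mathbf S^n\to\mathbf S^n$ is a self-adjoint linear operator with $X\bullet\Omega(X)\ge0$ for all $X$. Semidefinite optimization (SDO) is the case $\Omega=0$.

Several interior-point algorithms are available for CQSDO. Nie and Yuan [14] combined Dikin-type and centering steps, and Toh [16] developed an inexact path-following method. Short-step methods were studied by Bai et al. [2], by Achache and Guerra [1], and recently by Bendaas and Achache [3].

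The algorithm considered here descends from the predictor-corrector method of Mizuno et al. [12] and from the square-root direction of Darvay [5], which Wang and Bai [17] carried over to SDO. Kheirfam gave algorithms of this kind for symmetric cone optimization [7], for SDO [8], and for convex quadratic optimization over symmetric cones [9]. Li, Cao and Chen [11] formulated the CQSDO version. Their main result [11, Lemma 5.2] is the iteration bound $O(\sqrt n\log(X^0\bullet S^0/\varepsilon))$ for the parameters $\tau=1/8$ and $\theta=1/(8\sqrt n)$.

The proof in [11] quotes seven lemmas and proves three more about a single iteration. It expands the nonsymmetric product of the new iterates and removes the skew-symmetric part with an eigenvalue lemma from [15]. Then, following [6], it bounds the second-order term in two norms and obtains feasibility by tracking a determinant along the step. Second-order estimates and continuity arguments also underlie recent analyses of related methods for vector problems [10], [18], [19].

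Our aim is to prove the same theorem without these tools. The idea is that $n$ numbers with a common upper bound are all close to that bound as soon as their sum is nearly maximal. For the eigenvalues of $XS$, the upper bound comes from the arithmetic-geometric mean inequality, and the sum is the duality gap. So it suffices to show that the gap is *not too small*, and this follows at once from convexity. Lemma 4.1 makes the idea precise and also gives positive definiteness. It serves for both steps, and no result from the interior-point literature is used.

Some ingredients are old. Passing to the sum and difference of the scaled directions is standard [5], [17], and the vector case of Lemma 4.2 is contained in Darvay's analysis of the full step [5]. Wu and Braatz [18] used the resulting two-sided bound on the gap to count iterations exactly for box-constrained quadratic programs. The matrix arithmetic-geometric mean inequality is classical [4]. To our knowledge, what is new is Lemma 4.1 and its use in place of the usual feasibility and proximity estimates, especially for the predictor step.

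**Remark 1.** The analysis in [11] is restricted to operators of the form $\Omega(X)=\sum_iH_i^TXH_i$. We do not need this restriction. Also, [11] describes two stopping tests, $X\bullet S\le\varepsilon$ and $n\mu\le\varepsilon$. We use the first. The second obeys the same iteration bound but can stop with a gap slightly above $\varepsilon$, which one more corrector step repairs (Remark 3).

Section 2 sets up the scaling and the search direction, and Section 3 states the algorithm. One iteration is analyzed in Section 4, and the complexity theorem is proved in Section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. The central path

A triple $(X,y,S)$ is *strictly feasible* if it satisfies the linear equations of $(P)$ and $(D)$ and $X,S\succ0$. The difference of the two objective values is then the duality gap $X\bullet S$. The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$.

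For $X,S\succ0$, the Nesterov-Todd scaling [13] is given by

$$
P:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2},\qquad D:=P^{1/2}.
$$

Since $PSP=X$, for $\mu>0$ we may define the positive definite matrix

$$
V=V(X,S;\mu):=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD.
$$

Multiplying the two expressions gives

$$
V^2=\frac1\mu D^{-1}XSD,\qquad X\bullet S=\mu\|V\|^2. \tag{1}
$$

As in [11], proximity to the central path is measured by

$$
\delta(X,S;\mu):=\|E-V\|.
$$

### 2.2. The search direction

Let $(X,y,S)$ be strictly feasible, $\mu>0$ and $R\in\mathbf S^n$. The search direction with right-hand side $R$ is the solution $(\Delta X,\Delta y,\Delta S)\in\mathbf S^n\times\mathbb R^m\times\mathbf S^n$ of

$$
\begin{aligned}
&A_i\bullet\Delta X=0,\quad i=1,\dots,m,\\
&\sum_{i=1}^m\Delta y_iA_i-\Omega(\Delta X)+\Delta S=0,\\
&D_X+D_S=R,
\end{aligned}\tag{2}
$$

where $D_X:=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S:=D\Delta SD/\sqrt\mu$. The first two equations imply

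$$
\mu\,D_X\bullet D_S=\Delta X\bullet\Delta S=\Delta X\bullet\Omega(\Delta X)\ge0. \tag{3}
$$

The square linear system (2) has a unique solution. Indeed, if $R=0$, then (3) forces $D_X=D_S=0$, and the independence of the $A_i$ gives $\Delta y=0$.

A step of length $\alpha$ preserves the linear constraints and leads to

$$
X':=X+\alpha\Delta X=\sqrt\mu\,DYD,\qquad S':=S+\alpha\Delta S=\sqrt\mu\,D^{-1}ZD^{-1},
$$

where $Y:=V+\alpha D_X$ and $Z:=V+\alpha D_S$. By (2) and (3),

$$
Y+Z=2V+\alpha R,\qquad Y\bullet Z\ge V\bullet(V+\alpha R). \tag{4}
$$

If $Y,Z\succ0$, the new point is strictly feasible. In that case, (1) and $X'S'=\mu DYZD^{-1}$ show that, for every $\mu'>0$,

$$
V(X',S';\mu')^2\ \text{ is similar to }\ \frac{\mu}{\mu'}\,YZ. \tag{5}
$$

## 3. The corrector-predictor algorithm

The corrector is a full step with $R=2(E-V)$. The predictor is a step of length $\theta$ with $R=-2V_+$, where the scaling is recomputed at the corrected point. These are systems (12) and (13) of [11], with their first two equations left unscaled.

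---

**Algorithm** (Li, Cao and Chen [11])

**Input:** parameters $0<\tau<1$, $0<\theta<\frac12$ and $\varepsilon>0$; a strictly feasible $(X^0,y^0,S^0)$ and $\mu^0>0$ with $\delta(X^0,S^0;\mu^0)\le\tau$.

Set $(X,y,S):=(X^0,y^0,S^0)$ and $\mu:=\mu^0$. While $X\bullet S>\varepsilon$, repeat:

1. *Corrector step.* Solve (2) at $(X,y,S)$ with $R=2(E-V)$, and set
$$(X_+,y_+,S_+):=(X,y,S)+(\Delta X,\Delta y,\Delta S),\qquad V_+:=V(X_+,S_+;\mu).$$
2. *Predictor step.* Solve (2) at $(X_+,y_+,S_+)$ with $R=-2V_+$, and use this new direction to set
$$(X^p,y^p,S^p):=(X_+,y_+,S_+)+\theta(\Delta X,\Delta y,\Delta S),\qquad \mu^p:=(1-2\theta)\mu.$$
3. *Update.* Set $(X,y,S):=(X^p,y^p,S^p)$ and $\mu:=\mu^p$.

---

We call the algorithm *well defined* if all the points it generates are strictly feasible and $\delta(X,S;\mu)\le\tau$ holds after every iteration.

## 4. Analysis of the algorithm

Both steps are handled by the following lemma.

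**Lemma 4.1.** *Let $Y,Z\in\mathbf S^n$ and $c>0$ satisfy*

$$
0\preceq Y+Z\preceq2cE,\qquad Y\bullet Z>(n-1)c^2.
$$

*Then $Y,Z\succ0$, and all eigenvalues of $YZ$ lie in $(0,c^2]$.*

**Proof.** Write $Y=T+Q$ and $Z=T-Q$. The eigenvalues of $T=\frac12(Y+Z)$ lie in $[0,c]$, so

$$
(n-1)c^2<Y\bullet Z=\|T\|^2-\|Q\|^2\le(n-1)c^2+\lambda_{\min}(T)^2-\|Q\|^2.
$$

Hence $\lambda_{\min}(T)>\|Q\|$, which gives $T\pm Q\succ0$. Now $YZ$ is similar to $Z^{1/2}YZ^{1/2}$, and $0\prec Y\preceq2cE-Z$ yields

$$
0\prec Z^{1/2}YZ^{1/2}\preceq2cZ-Z^2=c^2E-(cE-Z)^2\preceq c^2E.\qquad\square
$$

In the rest of this section, $(X,y,S)$ is strictly feasible, $\mu>0$, $0<\theta<\frac12$, and $\delta:=\delta(X,S;\mu)$.

### 4.1. Corrector step

**Lemma 4.2.** *If $\delta<1$, then $(X_+,y_+,S_+)$ is strictly feasible, $V_+\preceq E$, and $\|V_+\|^2\ge n-\delta^2$.*

**Proof.** With $\alpha=1$ and $R=2(E-V)$, (4) reads

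$$
Y+Z=2E,\qquad Y\bullet Z\ge V\bullet(2E-V)=n-\delta^2>n-1.
$$

Thus Lemma 4.1 applies with $c=1$, and the new point is strictly feasible. By (5), $V_+^2$ is similar to $YZ$, so its eigenvalues are at most $1$ and its trace is at least $n-\delta^2$. $\square$

### 4.2. Predictor step

Put

$$
\kappa:=\frac{\theta^2}{1-2\theta},\qquad\text{so that}\qquad(1-\theta)^2=(1-2\theta)(1+\kappa).
$$

**Lemma 4.3.** *If $\delta^2+2n\kappa<1$, then $(X^p,y^p,S^p)$ is strictly feasible and*

$$
\delta(X^p,S^p;\mu^p)\le\delta^2+2n\kappa.
$$

**Proof.** Apply (4) at the corrected point, with $\alpha=\theta$ and $R=-2V_+$. By Lemma 4.2,

$$
0\prec Y+Z=2(1-\theta)V_+\preceq2(1-\theta)E,\qquad Y\bullet Z\ge(1-2\theta)\|V_+\|^2\ge(1-2\theta)(n-\delta^2).
$$

The hypothesis implies $n-\delta^2>(n-1)(1+\kappa)$. Hence Lemma 4.1 applies with $c=1-\theta$, and the new point is strictly feasible. By (5), the eigenvalues $v_1,\dots,v_n>0$ of $V(X^p,S^p;\mu^p)$ satisfy

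$$
v_i^2\le1+\kappa,\qquad\sum_{i=1}^nv_i^2\ge n-\delta^2. \tag{6}
$$

The first inequality gives $|1-v_i|\le|1-v_i^2|\le(1+\kappa-v_i^2)+\kappa$. Summing and using the second, we obtain

$$
\delta(X^p,S^p;\mu^p)\le\sum_{i=1}^n|1-v_i^2|\le n(1+2\kappa)-(n-\delta^2)=\delta^2+2n\kappa. \tag{7}
$$

This is the required bound. $\square$

### 4.3. The duality gap after an iteration

Under the hypothesis of Lemma 4.3, (1) and (6) also give

$$
X^p\bullet S^p\le n(1+\kappa)\mu^p=n(1-\theta)^2\mu\le n\mu. \tag{8}
$$

### 4.4. Fixing the parameters

By Lemmas 4.2 and 4.3 and induction, the algorithm is well defined whenever

$$
\tau^2+\frac{2n\theta^2}{1-2\theta}\le\tau<1. \tag{9}
$$

For $\tau=\frac18$ and $\theta=\frac1{8\sqrt n}$ we have $1-2\theta\ge\frac34$. The left-hand side is then at most $\frac1{64}+\frac1{24}<\frac18$, so (9) holds.

**Remark 2.** In [11] the proximity measure is defined as $\|E-V\|$, but the proof of Lemma 4.9 there works with $\|E-V^2\|$. Our proof covers either reading. We assume only a bound on the smaller quantity $\|E-V\|$, while (7) bounds the trace norm of $E-V^2$ at the new point, which dominates both.

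## 5. Iteration complexity

Let $(X^k,y^k,S^k)$ and $\mu^k=(1-2\theta)^k\mu^0$ be the result of $k$ iterations, with the stopping test ignored.

**Lemma 5.1.** *If (9) holds, then $X^k\bullet S^k\le\varepsilon$ for every positive integer*

$$
k\ge1+\frac1{2\theta}\log\frac{n\mu^0}{\varepsilon}.
$$

**Proof.** By (8), $X^k\bullet S^k\le n\mu^{k-1}\le n\mu^0e^{-2\theta(k-1)}\le\varepsilon$. $\square$

We can now prove the main result of [11].

**Theorem 5.2.** *Let $\Omega$ be self-adjoint and positive semidefinite, let the $A_i$ be linearly independent, and take $\tau=\frac18$ and $\theta=\frac1{8\sqrt n}$. Let $(X^0,y^0,S^0)$ be strictly feasible with $\delta(X^0,S^0;\mu^0)\le\tau$, and let $0<\varepsilon<X^0\bullet S^0$. Then the algorithm is well defined, and it returns a strictly feasible triple with $X\bullet S\le\varepsilon$ after at most*

$$
3+\left\lceil4\sqrt n\,\log\frac{X^0\bullet S^0}{\varepsilon}\right\rceil
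$$

*iterations. If $n\mu^0=X^0\bullet S^0$, the constant $3$ can be replaced by $1$.*

**Proof.** Condition (9) was checked in Section 4.4, and $\frac1{2\theta}=4\sqrt n$. Lemma 5.1 therefore settles the case $n\mu^0=X^0\bullet S^0$. In general, the triangle inequality gives $\|V(X^0,S^0;\mu^0)\|\ge\sqrt n-\frac18$. Hence, by (1),

$$
4\sqrt n\,\log\frac{n\mu^0}{X^0\bullet S^0}\le8\sqrt n\,\log\Big(1+\frac1{8\sqrt n-1}\Big)\le\frac87<2,
$$

so the bound from Lemma 5.1 grows by at most two iterations. $\square$

**Corollary 5.3.** *If, in Theorem 5.2, the starting point has $X^0=S^0=E$ and $\mu^0=1$, then at most $1+\lceil4\sqrt n\log(n/\varepsilon)\rceil$ iterations are needed.*

**Remark 3.** Suppose that the loop runs while $n\mu>\varepsilon$, as in the pseudocode of [11]. The iterates are unchanged, and since $n\mu^k\le n\mu^0e^{-2\theta k}$, the iteration bound of Theorem 5.2 still holds. By (1) and Lemma 4.2, one final corrector step gives $X_+\bullet S_+\le n\mu\le\varepsilon$.

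Without that step the gap can exceed $\varepsilon$. Take $n=2$, $m=1$, $A_1=\mathrm{diag}(1,-1)$, $b=0$, $C=0$ and $\Omega(X)=X$, and start from $(E,0,E)$ with $\mu^0=1$. The corrector direction is zero, and the predictor direction is $(-E,0,-E)$. For $\varepsilon=2(1-2\theta)$, the test on $n\mu$ stops the loop after one iteration, with $X\bullet S=2(1-\theta)^2>\varepsilon$.

## 6. Concluding remarks

We have derived the complexity theorem of [11] from Lemma 4.1 and the two relations in (4). The product $D_XD_S$ enters only through the sign of its trace, so CQSDO is no harder to analyze than SDO.

The shorter proof also permits larger parameters. Condition (9) holds for $\tau=\frac12$ and $\theta=\frac1{4\sqrt n}$, because its left-hand side is then at most $\frac14+\frac14$. The algorithm thus remains well defined with four times the threshold and twice the predictor step of [11], and the factor $\frac1{2\theta}$ in Lemma 5.1 drops from $4\sqrt n$ to $2\sqrt n$.

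The argument relies on the exact identity $Y+Z=2E$ after the corrector step, which is special to the square-root direction. It would be of interest to find equally short proofs for other transformations of the centering equation.

## References

[1] Achache, M., Guerra, L., *A full Nesterov-Todd-step feasible primal-dual interior point algorithm for convex quadratic semi-definite optimization*, Appl. Math. Comput., 231 (2014), 581-590.

[2] Bai, Y.Q., Wang, F.Y., Luo, X.W., *A polynomial-time interior-point algorithm for convex quadratic semidefinite optimization*, RAIRO Oper. Res., 44 (2010), 251-265.

[3] Bendaas, Y., Achache, M., *A theoretical and numerical study of an interior-point algorithm for convex quadratic semidefinite optimization*, RAIRO Oper. Res., 59 (2025), 3505-3521.

[4] Bhatia, R., *Positive definite matrices*, Princeton University Press, Princeton, 2007.

[5] Darvay, Zs., *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (1) (2003), 51-92.

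[6] de Klerk, E., *Aspects of semidefinite programming: Interior point algorithms and selected applications*, Kluwer Academic Publishers, Dordrecht, 2002.

[7] Kheirfam, B., *A predictor-corrector path-following algorithm for symmetric optimization based on Darvay's technique*, Yugosl. J. Oper. Res., 24 (1) (2014), 35-51.

[8] Kheirfam, B., *A corrector-predictor path-following algorithm for semidefinite optimization*, Asian-Eur. J. Math., 7 (2) (2014), 1450028.

[9] Kheirfam, B., *A corrector-predictor path-following algorithm for convex quadratic symmetric cone optimization*, J. Optim. Theory Appl., 164 (2015), 246-260.

[10] Lee, J., Yun, S., *Unified infeasible interior-point methods for $P_\ast(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[11] Li, X., Cao, X., Chen, Y., *A new corrector-predictor algorithm for convex quadratic semidefinite optimization*, 2016.

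[12] Mizuno, S., Todd, M.J., Ye, Y., *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (4) (1993), 964-981.

[13] Nesterov, Y.E., Todd, M.J., *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim., 8 (2) (1998), 324-364.

[14] Nie, J.W., Yuan, Y.X., *A predictor-corrector algorithm for QSDP combining Dikin-type and Newton centering steps*, Ann. Oper. Res., 103 (2001), 115-133.

[15] Peng, J., Roos, C., Terlaky, T., *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program., 93 (2002), 129-171.

[16] Toh, K.C., *An inexact primal-dual path following algorithm for convex quadratic SDP*, Math. Program., 112 (2008), 221-254.

[17] Wang, G.Q., Bai, Y.Q., *A new primal-dual path-following interior-point algorithm for semidefinite optimization*, J. Math. Anal. Appl., 353 (2009), 339-349.

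[18] Wu, L., Braatz, R.D., *A direct optimization algorithm for input-constrained MPC*, IEEE Trans. Automat. Control, 70 (2) (2025), 1366-1373.

[19] Wu, L., Che, Y., Braatz, R.D., Drgona, J., *A time-certified predictor-corrector IPM algorithm for Box-QP*, arXiv:2510.04467.
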